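# Confidence Sets Beyond Online Prediction: Minimax Rates for Isotonic Regression under Adaptive Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence sets for adaptively collected data are usually level sets of the likelihood, with a radius given by the regret of an online learner. We show that this recipe can fail completely in a model where small confidence sets exist: regression on one covariate with a monotone mean. Under adaptive designs, online regret is linear, maximum likelihood is inconsistent, and likelihood ratio sets do not shrink for any choice of estimators or weights. We nevertheless construct an anytime-valid confidence sequence of squared diameter $O(n^{-2/5})$ for every exponential family whose responses take at least three values, and we prove a matching lower bound. The fixed-design rate is $n^{-2/3}$. The adaptive rate depends strongly on what is known about the likelihood. It is $n^{-1/4}$ for Gaussian noise of unknown variance, and no consistent estimator exists for binary responses or an unknown noise law. All rates are tight up to constant factors. Our method replaces the online prediction game by a game in which the learner only has to tell two hypotheses apart.

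## 1 Introduction

In a sequential experiment, each covariate $x_s$ is chosen in light of earlier responses. The response $y_s$ then has density $p_{f_\star(x_s)}$, where the mean function $f_\star$ is unknown. We want a small set that contains $f_\star$ at all times. Since nothing forces the design to explore, size is measured at the visited points:
$$\|f-g\|_t^2=\frac1t\sum_{s=1}^t\big(f(x_s)-g(x_s)\big)^2 .$$

Emmenegger, Mutný and Krause (2023) propose the likelihood ratio (LR) sets
$$\mathcal C^{\rm LR}_t=\Big\{f:\ \prod_{s=1}^t\Big(\frac{\hat p_s(y_s)}{p_{f(x_s)}(y_s)}\Big)^{w_s}\le\frac1\alpha\Big\},\tag{1}$$
where the density $\hat p_s$ and the weight $w_s\in[0,1]$ are chosen before $y_s$ is seen. For generalized linear models, they bound the size of these sets through the regret of an online prediction game. Their work raises two questions. Is successful online prediction necessary for small confidence sets? And how much is a known likelihood worth, compared with a tail bound?

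We answer both questions for monotone $f_\star$. For designs fixed in advance, the minimax squared error is of order $n^{-2/3}$, and least squares attains it without knowing the noise law (van de Geer, 2000; Zhang, 2002). An adaptive design can use bisection to sort the noise so that it looks like a jump of $f_\star$. No likelihood level set can then keep the truth and discard the false jump. The false jump does, however, leave too little residual variance. Rejecting hypotheses that fit *too well* leads to the following rates.

| Model | Minimax squared error, adaptive design |
|---|---|
| Exponential family with at least three response values | $n^{-2/5}$ |
| The same, with covariates on a grid of $M\ge n$ points | $\min\{(\log M/n)^{2/3},\,n^{-2/5}\}$ |
| Gaussian noise of unknown variance | $n^{-1/4}$ |
| Binary responses, or unknown sub-Gaussian noise | $1$ |
| Additive monotone model with two covariates | $1$ |

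**Contributions.** **Firstly**, we introduce confidence sequences whose size is governed by a discrimination game, which can be won when prediction is impossible. The size bound holds for every data sequence. **Secondly**, we determine the minimax rate under adaptive designs for monotone functions, and for functions of bounded $\gamma$-variation, in every one-parameter exponential family. **Thirdly**, we show that all sets of the form (1) have constant diameter on some design, so online prediction is not what limits inference. **Finally**, we show that knowing the variance is worth a polynomial factor, and that knowing the shape of the noise decides whether inference is possible at all.

## 2 The Tilting Method

Let $\mathcal X\subseteq\mathbb R$ have $M\le\infty$ points. Let $(P_z)_{z\in[0,1]}$ be laws on $\mathbb R$ with densities $p_z$, means $z$ and uniformly bounded fourth moments. Write $\psi(z)=\mathbb E_z y^2$. Given a filtration $(\mathcal F_s)$, the covariate $x_s\in\mathcal X$ is $\mathcal F_{s-1}$-measurable. The response $y_s$ is $\mathcal F_s$-measurable and has conditional law $P_{f_\star(x_s)}$.

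We test each hypothesis against exponential tilts of itself. For a *bet* $\lambda=(a,b)\in\mathbb R^2$, let
$$\phi_\lambda(y)=\max\{-1,\min\{1,\,ay+by^2\}\},\qquad \Lambda_z(\lambda)=\log\mathbb E_z e^{\phi_\lambda(y)} .$$
A *strategy* $\omega$ places a bet $\lambda_s(\omega,f)$ against the hypothesis $f$, as a function of $x_1,\dots,x_s$ and $f(x_s)$. For a prior $\pi$ on strategies, define
$$R_t(f)=\mathbb E_{\omega\sim\pi}\prod_{s=1}^t\exp\big(\phi_{\lambda_s}(y_s)-\Lambda_{f(x_s)}(\lambda_s)\big),\qquad \mathcal C_t=\{f:\mathcal X\to[0,1]\ \mid\ R_t(f)\le1/\alpha\}.\tag{2}$$
Each factor is still a likelihood ratio. Unlike in (1), its numerator depends on $f$, so $\mathcal C_t$ need not be a level set of the likelihood.

**Theorem 1 (Coverage).** *For every design, $\mathbb P(\exists t:\ f_\star\notin\mathcal C_t)\le\alpha$.*

Indeed, each factor in $R_t(f_\star)$ has conditional mean one, and Ville's inequality applies.

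### 2.1 The Discrimination Game

Let $C_0=\max\{1,\,2\sup_z\mathbb E_z(y^2+y^4)\}$. The *payoff* of a bet on a pair of means is
$$G(\lambda;z,z')=a(z'-z)+b\big(\psi(z')-\psi(z)\big)-2C_0(a^2+b^2).$$
When opposite bets are placed against two hypotheses, the responses cancel. A large payoff therefore eliminates at least one of the two.

**Lemma 1.** *Fix any data and any $f,g\in\mathcal C_t$. Let $(\omega,\omega')$ be random strategies with marginals $Q,Q'$ such that $\lambda_s(\omega,f)=-\lambda_s(\omega',g)$ for all $s\le t$. Then*
$$\mathbb E\sum_{s=1}^tG\big(\lambda_s(\omega,f);f(x_s),g(x_s)\big)\le2\log(1/\alpha)+\mathrm{KL}(Q\|\pi)+\mathrm{KL}(Q'\|\pi).$$

**Intuition.** Suppose the noise is additive, $f\equiv\mu$, and $g$ jumps from $\mu-\Delta$ to $\mu+\Delta$. The learner cannot predict on which side of the jump $x_s$ lies. But $(y-\mu)^2$ has a larger mean under $g$ on *both* sides, so a bet of size $\Delta^2$ on it earns order $\Delta^4$ per round. A monotone function has room for order $1/\Delta$ such jumps. The balance is therefore $n\Delta^4\asymp1/\Delta$, in place of the classical $n\Delta^2\asymp1/\Delta$. This argument needs the following property.

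**Assumption 1 (Curvature).** *$\psi\in C^2[0,1]$ and $0<\kappa\le\psi''\le\bar\kappa$.*

We write $u(z,z')=\int_0^1\psi'(z+\tau(z'-z))\,d\tau$. Then $\psi(z')-\psi(z)=(z'-z)u(z,z')$, and both partial derivatives of $u$ lie in $[\kappa/2,\bar\kappa/2]$.

### 2.2 Windows and Anchors: Choosing the Prior

Fix $\gamma\ge1$; monotone functions correspond to $\gamma=1$. The prior draws $j\ge0$ with probability $1/((j+1)(j+2))$ and sets
$$N=2^j,\qquad \Delta=1/\lceil N^{1/(4+\gamma)}\rceil .$$
It then draws one of the three types below uniformly. Every strategy bets zero after round $N$. A type whose condition fails always bets zero.

**Windows.** Choose uniformly among the following specifications:

- times $0\le s_0<s_1\le N$;
- an interval $J=[\xi,\xi')$ whose endpoints are taken, by index, from $-\infty,+\infty,x_1,\dots,x_{s_0}$;
- a set $H$ that is either $\mathbb R$ or an open half-line with endpoint in $\frac\Delta2\mathbb Z\cap[0,1]$;
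- a stake $a\in\frac1N\mathbb Z\cap[-1,1]$.

Bet $(a,0)$ on the rounds in the *$f$-window* $\{s_0<s\le s_1:\ x_s\in J,\ f(x_s)\in H\}$, and zero otherwise. There are $O(N^6)$ specifications.

**Grid windows (if $M<\infty$).** Do the same, with $J$ any of the at most $M^2$ nonempty intervals of $\mathcal X$.

**Anchors (under Assumption 1).** Run Algorithm 1. It stores a few past covariates, each labelled with a guess at the values of *two* hypotheses. In each round it looks for one bet that pays for the guesses on either side of $x_s$.

> **Algorithm 1: The anchor strategy**
>
> Draw a uniform sign $\varepsilon$. Bet zero in round 1, and make $x_1$ an anchor with a uniform label in $(\Delta\mathbb Z\cap[0,1])^2$. For $s=2,\dots,N$:
>
> 1. Let $x_-\le x_s<x_+$ be the neighbouring anchors, with labels $(f_\pm,g_\pm)$. If only one exists, use it for both. Among anchors at the same location, use the oldest.
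> 2. Put $h_\pm=g_\pm-f_\pm$ and $u_\pm=u(f_\pm,g_\pm)$. Call the round *separable* if $|h_+-h_-|\le(8/\kappa)|u_+-u_-|$.
> 3. If it is separable, solve $a+bu_\pm=h_\pm$, taking $b=0$ when $u_+=u_-$, and bet $\varepsilon\Delta^2(a,b)$. Otherwise bet zero.
> 4. With probability $\Delta^4/2$, make $x_s$ an anchor. Its label is that of a uniformly chosen neighbour plus $\Delta(k,k')$, clipped to $[0,1]^2$. Here $k,k'$ are independent integers with probabilities proportional to $(1+|k|)^{-2}$.

## 3 Theory: Functions of One Covariate

Fix $V\ge1$. Let $\mathcal V_\gamma$ consist of all $f:\mathcal X\to[0,1]$ such that $\sum_i|f(\xi_{i+1})-f(\xi_i)|^\gamma\le V$ along every increasing sequence $(\xi_i)$ in $\mathcal X$. The class $\mathcal V_1$ is a total variation ball and contains all monotone functions into $[0,1]$. Constants $C,c>0$ depend only on $\gamma$, $V$ and the family $(P_z)$, and may change from line to line.

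### 3.1 Exponential Families

Assumption 1 holds for any known additive noise with a finite fourth moment, because then $\psi''=2$. It also holds for almost all generalized linear models. By an *exponential family* we mean a nondegenerate family with densities proportional to $e^{\theta y}$ relative to a base measure, parametrized by its mean. We restrict $\theta$ to a compact interval in the interior of its domain and rescale the sufficient statistic $y$ so that the means fill $[0,1]$.

**Lemma 2.** *An exponential family satisfies Assumption 1 if and only if its support has at least three points.*

This covers the Gaussian and Poisson families, the Weibull family with known shape, and binomial responses with at least two trials. Binary responses are the only exception.

### 3.2 Size of the Confidence Sets

**Theorem 2 (Diameter).** *The following hold for every data sequence, every $t\ge1$ and all $f,g\in\mathcal C_t\cap\mathcal V_\gamma$.*

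*(a) Under Assumption 1,*
$$\|f-g\|_t^2\le C\,t^{-2/(4+\gamma)}+C\log(1/\alpha)\,t^{-3/(4+\gamma)} .$$

*(b) If $M<\infty$, then with or without Assumption 1,*
$$\|f-g\|_t^2\le C\big(\log(2Mt/\alpha)/t\big)^{2/(2+\gamma)} .$$

Part (b) is a standard covering bound. Part (a) is the main result, and it places no restriction on the design or on the resolution of the covariates. Both are proved in Appendix B.

### 3.3 Lower Bounds

For an exponential family, put
$$\rho_n=\begin{cases}\min\{(\log M/n)^{2/(2+\gamma)},\ n^{-2/(4+\gamma)}\}&\text{if the support has at least three points,}\\ \min\{(\log M/n)^{2/(2+\gamma)},\ 1\}&\text{if it has two.}\end{cases}$$

**Theorem 3 (Optimality).** *Consider an exponential family, and let $M\ge n\ge C$. There is a deterministic design rule, depending only on past responses, such that for every estimator $\hat f$ some $f_\star\in\mathcal V_\gamma$ satisfies*
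$$\mathbb P\big(\|\hat f-f_\star\|_n^2\ge c\rho_n\big)\ge1/7 .$$
*The estimator may know the rule. For $\gamma=1$, the function $f_\star$ can be taken nondecreasing.*

Conversely, take $\alpha=1/n$ and output any element of $\mathcal C_n\cap\mathcal V_\gamma$, or zero if there is none. Theorems 1 and 2 bound its expected squared error by $C\rho_n$. **The minimax risk over adaptive designs is therefore of order $\rho_n$.** Since any element of a confidence set is an estimator, $\rho_n$ is also the optimal order of the squared diameter at any fixed $\alpha<1/7$.

Likelihood level sets cannot attain this rate.

**Proposition 1.** *Consider an exponential family, $\mathcal X=[0,1]$ and $f_\star\equiv1/2$. There are a design rule and a data-dependent nondecreasing $g$ with $\|g-f_\star\|_n\ge c$ such that:*

1. *for all predictable $\hat p_s$ and $w_s$, the set $\mathcal C_n^{\rm LR}$ contains both $f_\star$ and $g$ with probability at least $1-\alpha-\sqrt\alpha$;*
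2. *with probability tending to one, $g$ has larger likelihood than $f_\star$, and the monotone maximum likelihood estimator is at distance at least $c$ from $f_\star$.*

On this design, any valid confidence set whose diameter tends to zero must usually exclude the maximum likelihood estimator.

## 4 Application: The Value of Knowing the Likelihood

We now take $\mathcal X=[0,1]$ and $\gamma=1$, and weaken what is known. For fixed designs, an unknown variance does not affect the rate. For adaptive designs it changes the exponent.

**Theorem 4 (Unknown variance).** *Let $P_z=\mathcal N(z,\sigma^2)$ with $\sigma^2\in[1,2]$ unknown.*

*(a) For every $\alpha$ and $n$, there is a confidence set at time $n$ with coverage $1-\alpha$ for all $f_\star\in\mathcal V_1$, all $\sigma^2\in[1,2]$ and all designs, whose squared diameter never exceeds $C_{\alpha,V}\,n^{-1/4}$.*

*(b) For some design rule, every estimator has squared error at least $cn^{-1/4}$ with probability at least $1/4$, for some nondecreasing $f_\star$ and some $\sigma$.*

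Two further relaxations rule out consistency.

**Theorem 5 (Limits).** *In each case below, there is a design rule under which every estimator has worst-case expected squared error at least $c$, for all $n\ge2$.*

*(a) $f_\star$ is nondecreasing, and the noise is i.i.d. with law either $\mathcal N(0,1)$ or $\frac12\mathcal N(-\frac12,1)+\frac12\mathcal N(\frac12,1)$.*

*(b) The responses follow a known exponential family, and $f_\star(x,x')=f_1(x)+f_2(x')$ on $[0,1]^2$ with $f_1,f_2$ nondecreasing.*

By (a), no method that uses only a sub-Gaussian bound can be consistent.

**Replication.** An experimenter can substitute replication for knowledge of the likelihood. Suppose each $x_s$ yields two conditionally independent responses $y_s,y'_s$ with mean $f_\star(x_s)$ and variance below a known constant. Replace $y^2$ by $yy'$, replace $\psi(z)$ by $z^2$, and replace $\Lambda$ by its upper bound (3) in Appendix A. Then $R_t(f_\star)$ is a supermartingale and the proof of Theorem 2 is unchanged. Two responses per covariate thus give the rate $n^{-2/5}$ in settings where one response allows no consistent estimator.

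## 5 Related Work and Conclusion

**Related Work.** Confidence sets built from online learners appear in Abbasi-Yadkori et al. (2012) and Emmenegger et al. (2023). They were sharpened and unified by Lee et al. (2024), Kirschner et al. (2025) and Clerico et al. (2025). These works show that low regret suffices for small sets. Monotone functions lie outside their scope: bisection forces linear regret when the covariates are not known in advance (Kotłowski et al., 2016), and the uniform martingale law of large numbers fails (Rakhlin et al., 2015). Lower bounds for adaptive inference on linear functionals were given by Khamaru et al. (2021) and Lattimore (2023). We know of no earlier minimax rate for isotonic regression under arbitrary adaptive designs.

Several of our tools are borrowed. Opposite exponential tilts underlie the tests of Goldenshluger et al. (2015), and bets that depend on the hypothesis are used by Waudby-Smith and Ramdas (2024). Our windows are a predictable version of multiscale residual tests (Davies and Kovac, 2001). Hanneke et al. (2025) observed that monotone functions can be learned online when a list of predictions is allowed. We place anchors by the rule of Meyerson (2001) for online facility location, and the lower bounds use the probabilistic bisection of Horstein (1963). Moments of the responses also drive uncoupled isotonic regression (Rigollet and Weed, 2019). The information of order $\Delta^4$ and $\Delta^8$, and the use of nonnegative polynomials to identify a variance, are familiar from mixture models (Lindsay, 1989; Chen, 1995; Wu and Yang, 2020).

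**Conclusion.** Small confidence sets can exist when online prediction is hopeless, and they then need not be level sets of the likelihood. For monotone regression, adaptivity costs a factor $(\log n)^{2/3}$ on grids of polynomial size. The cost grows with the resolution of the covariates until $\log M\asymp n^{2/5}$, where the curvature of the likelihood stops it. We have not optimized constants or addressed efficient computation.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $w=ay+by^2$ and $\phi=\phi_\lambda(y)$. Since $|\phi|\le\min\{1,|w|\}$ and $|\phi-w|\le w^2$, we have $e^\phi\le1+\phi+\phi^2\le1+w+2w^2$. Hence
$$\Lambda_z(\lambda)\le az+b\psi(z)+C_0(a^2+b^2).\tag{3}$$
Apply the Donsker–Varadhan inequality $\log\mathbb E_\pi e^X\ge\mathbb E_QX-\mathrm{KL}(Q\|\pi)$ to $R_t(f)$ with $Q$ and to $R_t(g)$ with $Q'$, and add the results. Because $\phi_{-\lambda}=-\phi_\lambda$, round $s$ contributes $-\Lambda_{f(x_s)}(\lambda_s)-\Lambda_{g(x_s)}(-\lambda_s)$. By (3) this is at least the payoff. Finally, $R_t(f),R_t(g)\le1/\alpha$. ∎

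**Proof of Lemma 2.** Let $m_i$ be the central moments of $P_z$. Then $\psi=z^2+m_2$, and
$$dz/d\theta=m_2,\qquad dm_2/d\theta=m_3,\qquad dm_3/d\theta=m_4-3m_2^2 .$$
Therefore
$$\psi''(z)=\frac{m_4-m_2^2-m_3^2/m_2}{m_2^2}=\frac{\min_{a,b}\mathbb E_z(y^2-a-by)^2}{m_2^2}.$$
This is continuous in $z$, and it vanishes exactly when the support has at most two points. ∎

## B Proof of Theorem 2 (Diameter)

Fix the data and $f,g$. Take $N=2^j$ with $t\le N<2t$, so that $t\asymp\Delta^{-4-\gamma}$. Write $h_s=g(x_s)-f(x_s)$ and $\beta=\log(1/\alpha)$. All randomness in this appendix is auxiliary.

Let $F(x)$ be the supremum of $\sum_i|f(\xi_{i+1})-f(\xi_i)|^\gamma$ over increasing sequences in $\mathcal X\cap(-\infty,x]$, plus the same quantity for $g$. Then $F$ is nondecreasing with values in $[0,2V]$. Appending points to a sequence shows that
$$|f(x)-f(x')|,\ |g(x)-g(x')|\ \le\ d(x,x'):=\min\{1,|F(x)-F(x')|^{1/\gamma}\}.\tag{4}$$

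### B.1 Common Windows and Part (b)

**Lemma 3.** *If $A\subseteq\{1,\dots,t\}$ is both an $f$-window and a $g$-window, then for every real $z$,*
$$\sum_{s\in A}h_s^2\le C\big(\beta+\log(2t)\big)+\sum_{s\in A}(h_s-z)^2 .$$
*For grid windows, the same holds with $\log(2Mt)$.*

*Proof.* Let $\bar h$ be the average of $h_s$ over $A$. Apply Lemma 1 with point masses on the two window strategies with stakes $a$ and $-a$. This gives $|A|(a\bar h-2C_0a^2)\le C(\beta+\log(2t))$. Choose $a$ within $1/N$ of $\bar h/(4C_0)$. The left side is then at least $|A|\bar h^2/(8C_0)-2C_0$. Now use $\sum_Ah_s^2=|A|\bar h^2+\min_z\sum_A(h_s-z)^2$. For grid windows only the number of specifications changes. ∎

For part (b), let $\epsilon=(\log(2Mt/\alpha)/t)^{1/(2+\gamma)}$. We may assume $\epsilon\le1$. The level sets of $\lfloor F/\epsilon^\gamma\rfloor$ split $\mathcal X$ into at most $C\epsilon^{-\gamma}$ intervals. On each of them, $g-f$ oscillates by at most $2\epsilon$. Lemma 3 gives
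$$\sum_sh_s^2\le C\epsilon^{-\gamma}\log(2Mt/\alpha)+4t\epsilon^2\le Ct\epsilon^2 .$$
The rest of this appendix proves part (a).

### B.2 Placing the Anchors

We define a law $Q$ on anchor strategies with horizon $N$ and sign $+1$. For $2\le s\le t$, let $d_s$ be the least value of $d(x_s,\cdot)$ over the existing anchors, and let $e_s=\max\{\Delta,d_s\}$. Since $F$ is monotone, $d_s$ is attained at one of the two neighbours, which we call the *nearer* one.

Under $Q$, the point $x_s$ becomes an anchor with probability
$$q_s=\tfrac12\Delta^2e_s^2\ \in\ [\tfrac12\Delta^4,\tfrac12].$$
Every anchor, including the first, is labelled by its values of $(f,g)$ rounded down to $\Delta\mathbb Z$. Later labels are specified as offsets from the nearer neighbour. All unused random choices, and all choices after round $t$, follow the prior. By (4),
$$\text{each coordinate of the nearer label is within }2e_s\text{ of }(f(x_s),g(x_s)).\tag{5}$$

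**Lemma 4.** *Let $K$ be the number of anchors created in rounds $2,\dots,t$. Under $Q$,*
$$\mathbb EK\le C\Delta^{-\gamma},\qquad \mathbb E\sum_{s=2}^te_s^2\le C\Delta^{-\gamma-2},\qquad \mathrm{KL}(Q\|\pi)\le C\Delta^{-\gamma}.$$

*Proof.* An anchor created with $d_s>\epsilon$ has an $F$-value more than $\epsilon^\gamma$ away from those of all earlier anchors. There are thus at most $2V\epsilon^{-\gamma}$ such anchors. Rounds with $d_s\le\Delta$ create at most $t\Delta^4/2\le C\Delta^{-\gamma}$ anchors in expectation. This proves the first bound. The second follows from $\mathbb EK=\frac12\Delta^2\,\mathbb E\sum_se_s^2$.

For the third, use the chain rule. The horizon, type, sign and first label cost at most $C\log(2N)\le C\Delta^{-\gamma}$. Since $q_s\ge\Delta^4/2$, the coin in round $s$ costs at most $q_s\log(2q_s/\Delta^4)=2q_s\log(e_s/\Delta)$. A new label has offsets $|k|,|k'|\le2e_s/\Delta$, so it costs at most $C+4\log(e_s/\Delta)$. In total,
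$$\mathrm{KL}(Q\|\pi)\le C\Delta^{-\gamma}+C\,\mathbb EK+6\,\mathbb E\sum_{\text{anchors }s\ge2}\log(e_s/\Delta).$$
The last sum equals $\int_\Delta^1\#\{\text{anchors with }d_s>\epsilon\}\,d\epsilon/\epsilon$, which is at most $2V\Delta^{-\gamma}$. ∎

### B.3 Separable Rounds

In a separable round, the coefficients in Algorithm 1 satisfy $|b|\le8/\kappa$ and $|a|\le C$. Let $u_s=u(f(x_s),g(x_s))$. The identity $a+bu=h$ holds at the nearer label, so (5) gives $|a+bu_s-h_s|\le Ce_s$. The payoff is therefore
$$\Delta^2h_s(a+bu_s)-2C_0\Delta^4(a^2+b^2)\ \ge\ \Delta^2\big(\tfrac12h_s^2-Ce_s^2\big).$$
In all other rounds the payoff is zero. Let $\omega'$ be $\omega$ with its sign reversed. Lemmas 1 and 4 give
$$\mathbb E\sum_{s\text{ separable}}h_s^2\le C\Delta^{-\gamma-2}+C\beta\Delta^{-2}.\tag{6}$$

### B.4 Nonseparable Rounds

The idea is that in a nonseparable round both hypotheses jump between the two anchors. Each can then tell from its own values on which side of the jump $x_s$ lies.

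Fix a realization of the anchors, and group the nonseparable rounds $s\ge2$ by their pair of neighbours. These neighbours are distinct. Each new anchor creates at most two pairs, so there are at most $2K$ groups. Each group has the form
$$B=\{s_0<s\le s_1:\ x_s\in[x_-,x_+)\}.$$
Here $s_0$ is the round in which the later of the two anchors was created. The time $s_1$ is the first round that creates an anchor strictly between them, or $t$ if there is none.

Let $\delta$ and $D$ be the smaller and the larger of $|f_+-f_-|$ and $|g_+-g_-|$. Nonseparability and the derivative bounds on $u$ imply
$$2D\ \ge\ |h_+-h_-|\ >\ \frac8\kappa|u_+-u_-|\ \ge\ \frac8\kappa\Big(\frac\kappa2D-\frac{\bar\kappa}2\delta\Big).$$
Hence $D<2\bar\kappa\delta/\kappa$, and
$$|h_+-h_-|\le C\delta.\tag{7}$$

We claim that $B$ splits into at most five sets that are windows for both $f$ and $g$, on each of which $|h_s-z|\le Ce_s$ for some constant $z$.

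If $\delta\le4\Delta$, then $B$ itself works with $z=h_-$, by (5) and (7).

Suppose that $\delta>4\Delta$. Call $s\in B$ *left* if $d(x_s,x_-)\le\delta/4$, *right* if $d(x_s,x_+)\le\delta/4$, and *middle* otherwise. A left round has $|f(x_s)-f_-|<\delta/2$, so $f(x_s)$ lies strictly on the side of $(f_-+f_+)/2$ that contains $f_-$. A right round lies strictly on the other side. The same holds for $g$. In particular, no round is both left and right.

By (5), left rounds have $|h_s-h_-|\le4e_s$ and right rounds have $|h_s-h_+|\le4e_s$. Middle rounds have $e_s>\delta/4$, so by (5) and (7) they satisfy both $|h_s-h_-|\le Ce_s$ and $|h_s-h_+|\le Ce_s$.

Let $m$ be the first middle round, or $s_1+1$ if there is none. Split $B$ as follows.

- Rounds before $m$ are split into left and right. Both sets are $f$-windows, using the half-lines at $(f_-+f_+)/2$. They are also $g$-windows, using the half-lines at $(g_-+g_+)/2$.
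- Round $m$, if it exists, is a window on its own.
- Rounds after $m$ are split according to $x_s\in[x_-,x_m)$ or $x_s\in[x_m,x_+)$. These are windows with $H=\mathbb R$. Since $F$ is monotone, the first contains no right round and the second contains no left round. So $z=h_-$ and $z=h_+$ work, respectively.

This proves the claim. Apply Lemma 3 to the at most $10K$ sets, take expectations, and use Lemma 4:
$$\mathbb E\sum_{s\text{ nonseparable}}h_s^2\le C\Delta^{-\gamma}\big(\beta+\log(2t)\big)+C\Delta^{-\gamma-2}.\tag{8}$$

Add (6), (8) and $h_1^2\le1$. The resulting left side does not depend on the anchors. Since $\log(2t)\le C\Delta^{-2}$ and $\gamma\ge1$, we obtain
$$\sum_{s=1}^th_s^2\le C\Delta^{-\gamma-2}+C\beta\Delta^{-\gamma-1}.$$
Dividing by $t\asymp\Delta^{-4-\gamma}$ proves part (a). ∎

## C Lower Bounds: Proofs

### C.1 Proof of Theorem 3

**Two divergence bounds.** The first two derivatives of $z\mapsto p_z/p_\mu$ are $p_z/p_\mu$ times polynomials in $y$. They are bounded in $L^2(P_\mu)$, uniformly over $z,\mu\in[0,1]$ with $|z-\mu|\le c$. For small $\Delta$ and $q\in[0,1]$, Taylor's theorem gives
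$$\chi^2(P_{\mu\pm\Delta}\|P_{\mu\mp\Delta})\le C\Delta^2,\qquad \chi^2\big(qP_{\mu+\Delta}+(1-q)P_{\mu-\Delta}\,\big\|\,P_\mu\big)\le C\Delta^2(q-\tfrac12)^2+C\Delta^4.\tag{9}$$
For two-point families, $p_z$ is affine in $z$. The term $\Delta^4$ is then absent, here and below.

**One block.** Take points $\xi_1<\dots<\xi_{M'}$ and $m$ rounds. Under $H_0$, let $f=\mu$ on these points. Under $H_1$, draw $\tau$ uniformly from $\{1,\dots,M'\}$, and let $f(\xi_i)=\mu+\Delta$ for $i\ge\tau$ and $f(\xi_i)=\mu-\Delta$ otherwise.

Let $\nu_s$ be the $H_1$-posterior of $\tau$ after $s$ rounds. In round $s$, the design queries $\xi_i$ for the least $i$ with $q:=\nu_{s-1}(\{1,\dots,i\})\ge1/2$. It uses this rule under both hypotheses. We have $(q-\frac12)^2\le\nu_{s-1}(i)^2\le\|\nu_{s-1}\|_2^2$.

Under $H_1$, the response has predictive law $\bar P=qP_{\mu+\Delta}+(1-q)P_{\mu-\Delta}$. By Bayes' rule, each squared posterior mass is multiplied, in conditional expectation, by $1+\chi^2(P_{\mu\pm\Delta}\|\bar P)$. Convexity and (9) bound this factor by $1+C\Delta^2$. Thus $\mathbb E\|\nu_s\|_2^2\le e^{Cs\Delta^2}/M'$. By the chain rule and (9), the two laws of the data satisfy
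$$\mathrm{KL}(H_1\|H_0)\le Cm\Delta^4+Cm\Delta^2e^{Cm\Delta^2}/M'\le Cm\Delta^4+e^{2Cm\Delta^2}/M'.\tag{10}$$

**Many blocks.** Functions on a finite subset of $\mathcal X$ extend to step functions with the same variation and monotonicity. We may therefore assume $M\le2^n$, which changes $\rho_n$ by at most a constant factor.

Let $\Delta^2=c_1\rho_n$ for a small constant $c_1$, and let $k=\lfloor(2\Delta)^{-\gamma}/2\rfloor$. Since $\rho_n\ge n^{-2/(2+\gamma)}$, we have $k=O(n^{\gamma/(2+\gamma)})$. Form $k$ consecutive blocks of $M'=\lfloor M/k\rfloor$ points. For large $n$, $M'\ge M^{1/(2+\gamma)}$. Divide the rounds as evenly as possible among the blocks, so that each receives $m\le Cn\Delta^\gamma$ rounds. Then $m\Delta^2\le Cc_1\log M$, and also $m\Delta^4\le Cc_1$ if the support has at least three points. For small $c_1$ and large $n$, (10) is at most $1/2$. By Pinsker's inequality, so is the total variation distance.

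Choose $H_0$ or $H_1$ independently and uniformly in each block. With $\mu=1/2$ in every block, $f$ has at most $2k$ pieces and range at most $2\Delta$. It lies in $\mathcal V_\gamma$ because $2k(2\Delta)^\gamma\le1$. For $\gamma=1$, use $\mu=(2j-1)\Delta$ in block $j$ instead, which makes $f$ nondecreasing.

Given $\hat f$, declare $H_1$ in a block if $\sum(\hat f(x_s)-\mu)^2\ge m\Delta^2/4$, where the sum runs over its rounds. Under $H_1$ we have $|f-\mu|=\Delta$ throughout the block. By the triangle inequality, a wrong declaration forces $\sum(\hat f(x_s)-f(x_s))^2\ge m\Delta^2/4$. The other blocks are independent of this one, so each declaration is wrong with probability at least $1/4$.

Let $W\in[0,1]$ be the fraction of rounds in wrongly declared blocks. Then $\mathbb EW\ge1/4$, so $\mathbb P(W\ge1/8)\ge1/7$. On this event $\|\hat f-f\|_n^2\ge\Delta^2/32$. Some $f$ in the support of the prior attains at least this probability. ∎

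### C.2 Proof of Proposition 1

Start from the interval $(0,1)$ and always query the midpoint. Keep the left half if $y_s>1/2$ and the right half otherwise. Let $g$ jump from $1/2-\Delta$ to $1/2+\Delta$ at the midpoint of the final interval. Then $g(x_s)=1/2+\Delta$ exactly when $y_s>1/2$.

The ratios $Z_s=p_{1/2}(y_s)/p_{g(x_s)}(y_s)$ are therefore i.i.d., with
$$\mathbb EZ_s=1-\Delta\,\mathbb E|y-\tfrac12|/\mathrm{Var}(y)+O(\Delta^2).$$
Fix a constant $\Delta>0$ for which this is below one.

The statistic in (1) at $g$ equals its value at $f_\star$ times $\prod_sZ_s^{w_s}$. Both factors have expectation at most one, by conditional Jensen inequalities. By Cauchy–Schwarz, the square root of the statistic at $g$ also has expectation at most one. Markov's inequality gives claim 1.

Markov's inequality also gives $\prod_sZ_s\le e^{-cn}$ with probability tending to one. On this event the log-likelihood of $g$, and hence that of the maximizer $\hat f$, exceeds that of $f_\star$ by $cn$. By concavity in the natural parameter, the excess of $\hat f$ is at most $C\sum_s|\hat f(x_s)-\frac12|\,|y_s-\frac12|$. Cauchy–Schwarz and the law of large numbers give claim 2. ∎

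### C.3 Proofs of Theorems 4(b) and 5

Let $\tau$ be uniform on $[0,1]$, let $f=\frac12+\Delta\,\mathrm{sign}(x-\tau)$, and let the noise be $\mathcal N(0,1)$. Always query the posterior median of $\tau$. Given the past, $\mathrm{sign}(x_s-\tau)$ is a fair coin. So every online predictor has excess squared loss at least $\Delta^2$ per round, on average over $\tau$. Moreover, the variables $y_s-\frac12$ are i.i.d. with law $\bar P=\frac12\mathcal N(-\Delta,1)+\frac12\mathcal N(\Delta,1)$.

We compare this with $f\equiv\frac12$ under the same design rule. As in C.1, an estimator with squared error below $\Delta^2/4$ identifies which case holds.

**Theorem 5(a).** Take $\Delta=1/2$ and give $f\equiv\frac12$ the noise law $\bar P$. The two laws of the data are identical. ∎

**Theorem 4(b).** Give $f\equiv\frac12$ the noise law $\mathcal N(0,\sigma^2)$ with $\sigma^2=1+\Delta^2$, and put $\epsilon=\Delta/\sigma$. For $Y\sim\bar P$,
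$$\mathbb Ee^{aY/\sigma-a^2/2}=e^{-\epsilon^2a^2/2}\cosh(\epsilon a).$$
The Hermite moments $\mathbb E\,\mathrm{He}_j(Y/\sigma)$ therefore vanish for odd $j$ and equal $\epsilon^j\mathrm{He}_j(1)$ for even $j$. Since $\mathrm{He}_2(1)=0$, Parseval's identity and Cramér's bound $\mathrm{He}_j(1)^2\le Cj!$ give $\chi^2(\bar P\|\mathcal N(0,\sigma^2))\le C\Delta^8$. For $\Delta=cn^{-1/8}$, the two laws of the data are within total variation $1/2$. ∎

**Theorem 5(b).** Let $\Delta=1/5$, and let $J_0,J_1$ be the left and right halves of $[0,1]$. Draw $\tau,\tau_0,\tau_1$ independently and uniformly from $[0,1],J_0,J_1$. For $x'\in J_j$, define two priors on additive monotone functions by
$$H:\ f=(2j+2)\Delta+\Delta\,\mathrm{sign}(x-\tau),\qquad H':\ f=(2j+2)\Delta+\Delta\,\mathrm{sign}(x'-\tau_j).$$
In round $s$, put $j=s\bmod2$ and $\mu_s=(2j+2)\Delta$. Let $x_s$ be the $H$-posterior median of $\tau$, and let $x'_s$ be the $H'$-posterior median of $\tau_j$. Under either prior, the responses are independent with laws $\frac12P_{\mu_s-\Delta}+\frac12P_{\mu_s+\Delta}$. The data thus have the same law under both.

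Write $f(x_s,x'_s)=\mu_s+\Delta\varepsilon_s$. Let $m_s$ and $m'_s$ be the posterior means of $\varepsilon_s$ given all the data, under $H$ and $H'$. Averaged over the two priors, any estimator has expected squared error at least $\frac14\Delta^2\,\mathbb E(m_s-m'_s)^2$ at the $s$-th point.

Let $s<n$. Under $H'$, odd and even rounds form independent searches, so $\mathbb E[m'_s(y_{s+1}-\mu_{s+1})]=0$. Under $H$, condition on $y_1,\dots,y_s$. The events $\{\tau<x_s\}$ and $\{\tau<x_{s+1}\}$ are nested. Their probabilities are $w$ and $1/2$, where $w=p_{\mu_s+\Delta}(y_s)/(p_{\mu_s+\Delta}+p_{\mu_s-\Delta})(y_s)$. Therefore
$$\mathbb E[m_s(y_{s+1}-\mu_{s+1})]=\Delta\,\mathbb E_H[\varepsilon_s\varepsilon_{s+1}]=2\Delta\,\mathbb E\min\{w,1-w\}=\Delta\int\min\{p_{\mu_s+\Delta},p_{\mu_s-\Delta}\}\ge c .$$
Cauchy–Schwarz gives $\mathbb E(m_s-m'_s)^2\ge c$. Summing over $s<n$ finishes the proof. ∎

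## D Proof of Theorem 4(a) (Unknown Variance)

Let $\mathcal C^\sigma_n$ be the set (2) for variance $\sigma^2$, with $C_0$ chosen uniformly over $\sigma^2\in[1,2]$. The strategies do not depend on $\sigma$, since $u(z,z')=z+z'$ and $\kappa=2$.

If $f\in\mathcal C_n^\sigma$ and $g\in\mathcal C_n^{\sigma'}$, the payoff in Lemma 1 gains the term $b(\sigma'^2-\sigma^2)$. This term is zero for windows and has size at most $4\Delta^2|\sigma'^2-\sigma^2|$ for anchors. For $f,g\in\mathcal V_1$, Appendix B therefore gives
$$\|f-g\|_n^2\le C_{\alpha,V}\,n^{-2/5}+8|\sigma'^2-\sigma^2| .$$
It suffices to find a confidence interval for $\sigma^2$ of length $O(n^{-1/4})$. We then take the union of $\mathcal C_n^\sigma\cap\mathcal V_1$ over its intersection with $[1,2]$, using level $\alpha/2$ for each step.

Let $v_0=An^{-1/4}$ for a large constant $A=A(\alpha)$. We may assume that $n$ is large, since otherwise $\mathcal V_1$ itself will do. We test each candidate $\sigma_0^2\in v_0\mathbb Z\cap[0,3]$. Write $v=\sigma_0^2-\sigma^2$ and $z_s=f_\star(x_s)$.

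**Test functions.** For $\mu\in[0,1]$, $r\in[-1,1]$ and $r_+=\max\{r,0\}$, let
$$q(z)=(z-\mu)^4-2r(z-\mu)^2+r_+^2,\qquad \ell_{\mu,r}(y)=q(y)-\tfrac12\sigma_0^2q''(y)+3\sigma_0^4 .$$
With $\zeta=z-\mu$, the mean of $\ell_{\mu,r}$ under $\mathcal N(z,\sigma^2)$ is
$$L=q(z)-\tfrac12vq''(z)+3v^2=q(z)-6v\zeta^2+2vr+3v^2 .$$
Its variance is bounded by an absolute constant.

If $v\le0$, then $L=\mathbb E\,q(z+\sqrt{|v|}\,\xi)$ for a standard normal $\xi$. Since $q(z)\ge((z-\mu)^2-r_+)^2$, it follows that
$$L\ge\mathrm{Var}\big((\zeta+\sqrt{|v|}\,\xi)^2\big)\ge2v^2\qquad(v\le0).\tag{11}$$

**Learning the test function.** Now let $\Delta=n^{-1/7}$. An *expert* consists of at most $1+V/\Delta$ marked rounds, including round 1, a label in $\Delta\mathbb Z\cap[0,1]$ for each of them, and a threshold in $\frac\Delta2\mathbb Z\cap[0,1]$. The set $\mathcal E$ of experts has $\log|\mathcal E|=O(n^{1/7}\log n)$.

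In round $s$, an expert finds the two neighbours of $x_s$ among the marked rounds up to and including $s$, as in Algorithm 1. It writes their labels as $\mu\pm\varrho$ with $\varrho\ge0$. It plays $(\mu,r)$, where $r=\varrho^2$ if $\varrho$ is at least its threshold and $r=-40v_0$ otherwise.

Run exponential weights on $\mathcal E$ with rate $\eta=n^{-1/3}$ and the losses
$$\tilde\ell_{\mu,r}(y_s)=\ell_{\mu,r}(y_s)+\tfrac15v_0\big((y_s-\mu)^2+r^2\big).$$
Let $\langle\cdot\rangle_s$ denote the average under the weights of round $s$, which are predictable. Reject $\sigma_0^2$ if
$$S=\sum_{s=1}^n\langle\ell_{\mu,r}(y_s)\rangle_s\le-nv_0^2/10 .$$

**Candidates with $v\le0$ survive.** By (11) and Chebyshev's inequality for martingales, such a candidate is rejected with probability at most $Cn/(nv_0^2/10+2nv^2)^2$. The sum over all these candidates is at most $C/A^4$.

**A candidate with $v\in[v_0,2v_0]$ is rejected.** Let $F$ be the variation function of $f_\star$. Consider the expert that marks round $s$ whenever $F(x_s)$ is more than $\Delta$ from its values at all earlier marked rounds. Its labels are the values $z_s$ rounded down, and its threshold selects the case $\varrho^2\ge7v/8$. Its plays are predictable and satisfy $\big||\zeta|-\varrho\big|\le2\Delta=o(\sqrt v)$, where $\zeta=z_s-\mu$. There are two cases.

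- If $\varrho^2\ge7v/8$, then $L=-4v\varrho^2+3v^2+o(v\varrho^2)\le-v\varrho^2/2$. Also $v+\zeta^2+r^2\le\frac52\varrho^2$, because $\varrho\le1/2$.
- Otherwise $\zeta^2\le0.9v$ and $|r|\ge20v$, so $L=\zeta^4-6v\zeta^2+3v^2+2|r|(\zeta^2-v)\le-v^2$. Also $v+\zeta^2+r^2\le2v$.

In both cases $L\le-\frac15v(v+\zeta^2+r^2)$. This expert therefore satisfies
$$L+\tfrac15v_0(\zeta^2+r^2)\le-v_0^2/5\quad\text{in every round.}\tag{12}$$

We use the second-order bound for exponential weights (see Cesa-Bianchi et al., 2007). If the losses $X_s$ satisfy $\eta|X_s|\le1$, then the regret against every expert is at most $\log|\mathcal E|/\eta+\eta\sum_s\langle X_s^2\rangle_s$.

Subtracting a common number from all losses in a round changes neither the weights nor the regret. We may thus take $X_s=\tilde\ell_{\mu,r}(y_s)-\tilde\ell_{z_s,0}(y_s)$, which obeys $|X_s|\le C(1+|y_s|^3)(|\zeta|+|r|)$. With probability $1-o(1)$, all $|y_s|$ are at most $\log n$. Since $\eta\log^6n=o(v_0)$, the regret is then at most
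$$o(\sqrt n)+\tfrac15v_0\sum_s\langle\zeta^2+r^2\rangle_s .\tag{13}$$

Consider three sums: $S$, the algorithm's total loss, and the total loss of the expert above. Each differs from its sum of conditional means by a martingale of variance at most $Cn$. Since $nv_0^2=A^2\sqrt n$, all three differences are at most $nv_0^2/40$ in absolute value with probability at least $1-C/A^4$.

The conditional mean of $\tilde\ell$ is $L+\frac15v_0(\zeta^2+r^2+\sigma^2)$. In the regret inequality, the terms in $\sigma^2$ cancel, and the algorithm's penalty cancels the last term of (13). Using (12), we obtain
$$S\le-\tfrac15nv_0^2+\tfrac3{40}nv_0^2+o(\sqrt n)\le-nv_0^2/10 .$$

**The interval.** Let $\hat\sigma^2$ be the smallest rejected candidate, and report the empty set if there is none. With probability at least $1-C/A^4-o(1)$, we have $\sigma^2\in[\hat\sigma^2-2v_0,\hat\sigma^2]$. Choosing $A$ large completes the proof. ∎
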